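# The Number of Base Kernels Needed to Turn Kernel Goodness into Combination Goodness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many base kernels two-stage multiple kernel learning needs when the only promise is that a given kernel is $(\epsilon,\gamma)$-good. For a constant target risk and polynomially bounded weights, the answer is $\exp(\tilde\Theta(\gamma^{-4/3}+\epsilon^2/\gamma^2))$. The lower bound holds for arbitrary positive semidefinite base kernels. For separable tasks, allowing negative weights reduces the number to a polynomial in $1/\gamma$.

## 1 Introduction

The TS-MKL framework of Kumar *et al.* [11] starts from base kernels $K_1,\dots,K_p$ on a domain $\mathcal X$. It looks for a combination $K_\mu=\sum_i\mu_iK_i$, with $\mu\ge0$, that predicts whether two points share a label. Kar [9] proved oracle inequalities for this method. They assume that some combination predicts well on pairs, and conclude that the learned kernel admits a large-margin classifier. Kar asked whether a large-margin classifier could serve as the assumption too, and gave reasons to doubt it when the base kernels are fixed.

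The user, however, chooses the base kernels and can add more of them. We ask how many are needed before the large-margin assumption becomes sufficient.

Throughout, a *kernel* is a function $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a measurable map into the unit ball of a separable Hilbert space. A *task* is a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. For $0\le\epsilon\le1$ and $0<\gamma\le1$, we call $K$ *$(\epsilon,\gamma)$-kernel good* for $\mathcal D$ [3, 14] if some $w$ with $\|w\|\le1$ satisfies
$$\mathbb E_{(x,y)\sim\mathcal D}\left[1-\frac{y\langle w,\Phi(x)\rangle}{\gamma}\right]_+\le\epsilon .$$

## 2 From a *Good* Kernel to a *Good* Combination

The risk minimized by TS-MKL is
$$\mathcal R(\mu)=\mathbb E_{(x,y),(x',y')\sim\mathcal D\times\mathcal D}\,[1-yy'K_\mu(x,x')]_+ .$$
As in [9], $\mu$ is *$\beta$-combination good* if $\mathcal R(\mu)\le\beta$. The zero vector has risk $1$. The weight $\|\mu\|_1$ also matters, since it controls the sample size and the output margin in the $L_1$ guarantees of [9].

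Let $p^*(\epsilon,\gamma,\beta,B)$ be the least $p$ with the following property. For every kernel $K$ there is a random list of $p$ base kernels, chosen without knowledge of the task. For each task on which $K$ is $(\epsilon,\gamma)$-kernel good, with probability at least $1/2$, this list has a $\beta$-combination good vector $\mu\ge0$ with $\|\mu\|_1\le B$.

An obvious construction is to project at random [1], enumerate a net of halfspaces $h$, and use the kernels $h(x)h(x')$. This takes $\exp(\tilde O(\gamma^{-2}))$ kernels. The correct exponent turns out to be
$$Q=\max\{\gamma^{-4/3},\ \epsilon^2/\gamma^2\}.$$
For fixed $\beta\in(0,1)$, all $\epsilon\le\beta/20$ and all $B\ge6\gamma^{-2/3}$, Theorems 1 and 6 give
$$\Omega_\beta\!\left(\frac{Q}{\ln^{44}(2B/\gamma)}\right)\ \le\ \ln(2p^*)\ \le\ O_\beta(Q).\tag{1}$$
Thus the conversion is possible, but its cost is exponential even for separable tasks. Noise starts to affect the exponent at $\epsilon=\gamma^{1/3}$.

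## 3 Guarantees for Random Base Kernels

Fix an orthonormal basis $(e_j)$ of the feature space of $K$ and independent standard Gaussians $\xi_j$. Put $g[u]=\sum_j\xi_j\langle e_j,u\rangle$ and $g(x)=g[\Phi(x)]$, with value $0$ where the series diverges. Then $g$ is a centered Gaussian process with covariance $K$. Let $\psi(t)=\max\{-1,\min\{1,t\}\}$. Our base kernels are
$$K_i(x,x')=\psi(g_i(x))\,\psi(g_i(x')),\qquad i=1,\dots,p,\tag{2}$$
where the $g_i$ are independent copies of $g$. These are random features in the sense of [12]. Learning a kernel by reweighting such features was proposed by Sinha and Duchi [13].

The analysis has two steps.

1. We change the law of $g$, in a way that depends on the task, so that the expected kernel has small risk after scaling.
2. We reproduce this change of law by weighting the kernels (2).

Fix $0<\beta\le1$ and $\epsilon\le\beta/20$. Fix a task on which $K$ is $(\epsilon,\gamma)$-kernel good with witness $w$. Set
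$$b=\max\{\gamma^{1/3},20\epsilon/\beta\}\le1,\qquad W=\frac5{b^2},\qquad \tau=\frac{100}{\beta^2b^4}.$$

### 3.1 Step 1

We shift the mean of $g$ towards $w$ and damp the principal directions of the data. The damping trades entropy for smaller correlations, as in [6].

The operator $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$ has eigenvalues $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$. The coordinates of $g$ in any orthonormal basis are independent standard Gaussians, so in the analysis we may take $(e_j)$ to be an eigenbasis of $\Sigma$. Let $\nu$ be the law under which the $\xi_j$ are independent Gaussians with means $(b/\gamma)\langle w,e_j\rangle$ and variances $1/(1+\tau\lambda_j)$.

Write $u=y\langle w,\Phi(x)\rangle/\gamma$. Under $\nu$, the variable $yg(x)$ has mean $bu$ and variance at most $1$. The covariance of $g$ is $\Gamma(x,x')=\langle\Phi(x),(I+\tau\Sigma)^{-1}\Phi(x')\rangle$, and
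$$\mathbb E\,\Gamma(x,x')^2=\sum_j\frac{\lambda_j^2}{(1+\tau\lambda_j)^2}\le\frac1{4\tau}.\tag{3}$$

For a centered Gaussian $Z$ of variance at most $1$, the function $t\mapsto\mathbb E\psi(t+Z)$ is odd, nondecreasing and $1$-Lipschitz. On $(0,1)$ its derivative is
$$\Pr(|t+Z|<1)\ge\Pr(0<N(0,1)<2)>1/\sqrt5 .$$
Hence $U=\sqrt W\,y\,\mathbb E_\nu\psi(g(x))$ satisfies $U\ge\min\{u,1\}$ when $u\ge0$, and $U\ge\sqrt5\,u$ when $u<0$. It follows that
$$[1-U]_+\le\sqrt5\,[1-u]_+,\qquad |U|\le\sqrt W .$$
Any $U,U'\in[-\sqrt W,\sqrt W]$ satisfy
$$[1-UU']_+\le\sqrt W\big([1-U]_++[1-U']_+\big).$$
Indeed, if $U<0$ then $1-UU'\le\sqrt W(1-U)$, and the case $U'<0$ is symmetric. If both are nonnegative, cap them at $1$ and use $(1-U)(1-U')\ge0$. For two independent examples we therefore get
$$\mathbb E[1-UU']_+\le10\epsilon/b\le\beta/2.\tag{4}$$

Let $\bar K(x,x')=W\,\mathbb E_\nu[\psi(g(x))\psi(g(x'))]$. Jointly Gaussian variables satisfy $|\mathrm{Cov}(\psi(Z),\psi(Z'))|\le|\mathrm{Cov}(Z,Z')|$. This follows from the Hermite expansion, Cauchy–Schwarz and $\mathrm{Var}\,\psi(Z)\le\mathrm{Var}\,Z$. Thus $|yy'\bar K-UU'|\le W|\Gamma|$, and (3) and (4) give
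$$\mathbb E[1-yy'\bar K(x,x')]_+\le\frac\beta2+\frac W{2\sqrt\tau}=\frac{3\beta}4 .$$

### 3.2 Step 2

For $0<a\le1$, the density of $N(t,a)$ with respect to $N(0,1)$ has second moment
$$\frac{e^{t^2/(2-a)}}{\sqrt{a(2-a)}}\le a^{-1/2}e^{t^2}.$$
The partial products of the coordinate densities of $\nu$ therefore form an $L^2$-bounded martingale. So $\nu$ has a density $L$ with respect to the original law, and
$$\mathbb EL^2\le\chi:=\exp(b^2/\gamma^2+\tau/2).$$

Take $\mu_i=WL(g_i)/p\ge0$. Then $K_\mu(x,x')$ and $\|\mu\|_1$ have means $\bar K(x,x')$ and $W$, and variances at most $W^2\chi/p$. Suppose $p\ge64W^2\chi/(\beta\delta)^2$. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E_{x,x'}|K_\mu-\bar K|\le\beta/4\qquad\text{and}\qquad\|\mu\|_1\le W+\beta/4 .$$
Finally, $W\le5\gamma^{-2/3}$ and $\ln(64W^2\chi/\beta^2)\le(8+400+50)Q/\beta^2$. Since the hinge loss is $1$-Lipschitz, we obtain the upper bound in (1).

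**Theorem 1.** *Let $\beta,\delta\in(0,1]$, $\epsilon\le\beta/20$ and $\ln p\ge500Q/\beta^2+2\ln(1/\delta)$. Fix any task on which $K$ is $(\epsilon,\gamma)$-kernel good. With probability at least $1-\delta$, the kernels (2) admit a $\beta$-combination good $\mu\ge0$ with $\|\mu\|_1\le6\gamma^{-2/3}$.*

This gives an oracle inequality whose only assumption is kernel goodness. By [9, Section 4], with probability $1-\delta$ the empirical risk $\hat{\mathcal R}$ on $n$ examples is within $O\big((1+s)\sqrt{\ln(p/\delta)/n}\big)$ of $\mathcal R$, uniformly over $\|\mu\|_1\le s$.

Let $\hat\mu\ge0$ minimize $\frac\lambda2\|\mu\|_1+\hat{\mathcal R}(\mu)$ with $\lambda=\beta\gamma^{2/3}/6$. Comparison with $0$ gives $\|\hat\mu\|_1\le2/\lambda$. Comparison with the vector of Theorem 1 shows that
$$n=O\big(\beta^{-4}\gamma^{-4/3}\ln(p/\delta)\big)$$
examples suffice for $\mathcal R(\hat\mu)\le2\beta$, with probability $1-2\delta$. By Jensen's inequality, as in [11, Lemma 3.2], the kernel $\frac\lambda2K_{\hat\mu}$ is then $(2\beta,\lambda/2)$-kernel good. For the smallest admissible $p$, the sample size is polynomial in $1/\gamma$.

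## 4 A Lower Bound for Arbitrary Base Kernels

The hard tasks live on the unit sphere $S^d\subset\mathbb R^{d+1}$, with $K(x,x')=\langle x,x'\rangle$. They are indexed by a uniformly random $w\in S^d$. Any weight $\omega\in[0,1]$ on pairs of examples gives
$$\mathcal R(\mu)\ge\mathbb E\,\omega-\sum_i\mu_i\,\mathbb E[\omega\,yy'K_i(x,x')].\tag{5}$$
Since $\mu\ge0$, a one-sided bound for each base kernel is enough. We will find $\omega$ with mean close to $1$ such that, for any fixed kernel, $\mathbb E[\omega\,yy'K_i]$ is negative or negligible for all but an exponentially small fraction of $w$. There are three steps.

1. We replace the feature map of the kernel by a polynomial of low degree.
2. We show that a feature map correlated with the label must also vary in the directions orthogonal to $w$.
3. We construct the tasks and the weight $\omega$.

All implied constants in this section are absolute. In Steps 1 and 2, $k,r,d$ are integers with $3\le k\le r\le d/22$.

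For $|s|\le d^{-1/2}$, write $c=\sqrt{1-s^2}$ and $x=sw+cv$, where $v$ is uniform on the unit sphere of $w^\perp$. Let $P$ be the projection onto $w^\perp$. For a Hilbert-valued function $h$ on $S^d$, define the *slice moments*
$$f_s=\mathbb E_v\,h(x),\qquad G_s=\mathbb E_v\,v\otimes h(x),\qquad M_s=\mathbb E_v\,v\otimes v\otimes h(x).$$
They are functions of $w$. Norms of matrices and tensors are Hilbert–Schmidt norms.

### 4.1 Step 1

We bound slice averages one harmonic degree at a time, following Klartag and Regev [10]. The tool is hypercontractivity, with norms taken under the uniform probability measure.

**Theorem 2** ([4]). *A spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_q\le(q-1)^{j/2}\|Y\|_2$ for all $q\ge2$.*

Minkowski's inequality in $L^{q/2}$ extends this to Hilbert-valued $Y$.

**Lemma 3.** *Let $\|h(x)\|\le1$ for all $x$, and fix $|s|\le d^{-1/2}$. Except with probability $3e^{-r}$ over $w$, replacing $h$ by its projection $h^{\le k}$ onto polynomials of degree at most $k$ changes each of $f_s,G_s,M_s$ by at most $2^{3-k}$.*

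*Proof.* Let $A\phi(w)=\mathbb E_v\phi(sw+cv)$. By the Funk–Hecke theorem, $A$ multiplies harmonics of degree $j$ by a scalar $\alpha_j$. Testing on $x\mapsto(\langle w,x\rangle+i\langle a,x\rangle)^j$, for a unit vector $a\perp w$, gives $\alpha_j=\mathbb E(s+ic\langle a,v\rangle)^j$. For $j\ge2$,
$$|\alpha_j|\le\mathbb E\big(s^2+c^2\langle a,v\rangle^2\big)^{j/2}\le\big(s^2+\|\langle a,v\rangle\|_j^2\big)^{j/2}\le(j/d)^{j/2}.$$
The last step uses Theorem 2 in degree one. The first upper bound is nonincreasing in $j$, so $|\alpha_j|\le(r/d)^{r/2}$ for all $j>r$.

Suppose $\|\phi\|_2\le1$ and $\phi=\sum_{j\ge k-1}\phi_j$ is its harmonic expansion. Let $E$ be any set of probability $e^{-r}$. For $j\le r$, Hölder's inequality and Theorem 2 with $q=2r/j$ bound the average of $\|A\phi_j\|$ over $E$ by
$$e^{r/q}q^{j/2}|\alpha_j|\le(2er/d)^{j/2}\le2^{-j}.$$
By Cauchy–Schwarz, the degrees above $r$ together contribute at most $(er/d)^{r/2}\le2^{-r}$. So the average of $\|A\phi\|$ over $E$ is at most $2^{2-k}$. As $E$ was arbitrary, $\Pr(\|A\phi\|>2^{2-k})\le e^{-r}$.

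Apply this to $\tilde h=h-h^{\le k}$, to $x\otimes\tilde h$ and to $x\otimes x\otimes\tilde h$. Each has $L^2$ norm at most $1$ and is orthogonal to polynomials of degree at most $k-2$. The claim follows from $v=Px/c$ and $c^{-2}\le2$. ∎

### 4.2 Step 2

For a real polynomial $h$, the derivative of $f_s$ in $s$ will turn out to be proportional to the divergence of the vector field $w\mapsto G_s$. We first bound the divergence of a general polynomial field. The use of Bézout's theorem here follows Kane's strong anticoncentration argument [8, Section 2.4].

**Lemma 4.** *Let $G:\mathbb R^{d+1}\to\mathbb R^{d+1}$ be a polynomial map of degree at most $n$, and let $J(w)=P\,DG(w)|_{w^\perp}$. Except with probability $e^{-r}$ over $w$,*
$$|\operatorname{tr}J|\le50(n+1)\,d\,(d/r)^{3/2}\,\|G\|+2\sqrt r\,\|J\|.$$

*Proof.* Let $E\subset S^d$ be the open set where the inequality fails. Put
$$q=\frac{\operatorname{tr}J}{2d}=\frac{\operatorname{tr}DG-w^\top DG\,w}{2d},\qquad \eta=\frac{(r/d)^{3/2}}{25(n+1)}.$$
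Here $q$ is a polynomial of degree at most $n+1$. On $E$ we have $q\ne0$, and $F=G/q$ satisfies $\|F\|<\eta$.

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Since $|\operatorname{tr}J|\le\sqrt r\|J\|+d\,\sigma_{r+1}(J)$, we have $\sigma_{r+1}(J)\ge|q|$ on $E$. Let $DF$ be the differential of $F$ along the sphere. Then $P\,DF$ differs from $J/q$ by an operator of rank at most one. Hence $\sigma_r(DF)\ge1$ on $E$.

For a set $I$ of $r$ coordinates, let $\operatorname{Jac}F_I=\det(DF_IDF_I^\top)^{1/2}$. The Cauchy–Binet formula gives
$$\sum_I(\operatorname{Jac}F_I)^2\ge\prod_{j\le r}\sigma_j(DF)^2\ge1,$$
so $\sum_I\operatorname{Jac}F_I\ge1$ on $E$. By the coarea formula,
$$\operatorname{vol}_d(E)\le\sum_I\int_{z\in\mathbb R^r,\ \|z\|<\eta}\operatorname{vol}_{d-r}(Z_{I,z})\,dz,$$
where $Z_{I,z}=\{w\in E:F_I=z,\ \operatorname{Jac}F_I>0\}$.

On $Z_{I,z}$, the $r$ polynomials $G_i-z_iq$, $i\in I$, vanish and have independent tangential gradients. Almost every great $r$-sphere meets this manifold transversally. The intersection points are then nondegenerate solutions of $r$ equations of degree at most $n+1$ and one quadratic equation, in $r+1$ variables. By Bézout's theorem there are at most $2(n+1)^r$ of them. Crofton's formula says that their expected number, for a uniform great $r$-sphere, is $2\operatorname{vol}_{d-r}(Z_{I,z})/|S^{d-r}|$. Thus $\operatorname{vol}_{d-r}(Z_{I,z})\le(n+1)^r|S^{d-r}|$.

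If $V_r$ is the volume of the unit ball in $\mathbb R^r$, then
$$\frac{V_r|S^{d-r}|}{|S^d|}=\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac{d-r+1}2)\,\Gamma(\frac r2+1)}\le\frac{(d/2)^{r/2}}{(r/2e)^{r/2}}=(ed/r)^{r/2}.$$
There are at most $(2ed/r)^r$ sets $I$. Therefore
$$\Pr(E)\le\big(2(n+1)\eta\,(ed/r)^{3/2}\big)^r=(2e^{3/2}/25)^r\le e^{-r}.\qquad∎$$

Now let $h$ be a real polynomial of degree at most $k$. Odd moments of $v$ vanish, and moments of order $2j$ are polynomials of degree $j$ in the entries of $I-ww^\top$. So for fixed $w$, both $f_s$ and $M_s$ are polynomials in $s$ of degree at most $k$. For fixed $s$, $G_s$ is a polynomial map in $w$ of degree at most $k+1$. Let $J_s$ be its differential as in Lemma 4. We claim that
$$J_s=-c\,\partial_sM_s+\frac sc\,(d\,M_s-f_sP).\tag{6}$$

To see this, take a unit vector $a\perp w$ and rotate $w$ and $v$ together in the plane of $w$ and $a$. With $a_v=a-\langle a,v\rangle v$, the velocities are
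$$\dot w=a,\qquad \dot v=-\langle a,v\rangle w,\qquad \dot x=-\langle a,v\rangle(cw-sv)+s\,a_v .$$
Since $P\dot v=0$, we have $J_sa=\mathbb E_v[v\langle\nabla h(x),\dot x\rangle]$. The first part of $\dot x$ contributes $-c(\partial_sM_s)a$, because $c\,\partial_sx=cw-sv$.

For the second part, $c\langle\nabla h,a_v\rangle$ is the derivative of $v\mapsto h(sw+cv)$ along $a_v$. For $a'\perp w$, the field $\langle a',v\rangle a_v$ on the unit sphere of $w^\perp$ has divergence $\langle a,a'\rangle-d\langle a,v\rangle\langle a',v\rangle$. Integration by parts gives the second term of (6).

Since $\operatorname{tr}M_s=f_s$, the matrix $dM_s-f_sP$ is $d$ times the traceless part of $M_s$. Hence
$$\operatorname{tr}J_s=-c\,\partial_sf_s,\qquad \|J_s\|\le\|\partial_sM_s\|+2|s|d\,\|M_s\|.\tag{7}$$

Next we remove the derivatives in $s$. Fix $0<T\le d^{-1/2}$ and the grid
$$\mathcal S=\{\pm jT/(2k^2):1\le j\le2k^2\}.$$
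The Markov brothers' inequality states that $\sup\|\phi'\|\le(k^2/T)\sup\|\phi\|$ on $[-T,T]$, for polynomials $\phi$ of degree at most $k$. It holds for Hilbert-valued $\phi$ by duality. Every point of $[-T,T]$ is within $T/(2k^2)$ of $\mathcal S$, so
$$\sup_{[-T,T]}\|\phi\|\le2\max_{\mathcal S}\|\phi\|,\qquad \sup_{[-T,T]}\|\phi'\|\le\frac{2k^2}T\max_{\mathcal S}\|\phi\|.\tag{8}$$

Define
$$m=\frac1{4k^2}\sum_{s\in\mathcal S}\operatorname{sign}(s)f_s .$$
From (7), (8) and $Td\le1/T$, we get
$$|m|\le T\sup_{[-T,T]}|\partial_sf_s|\le4T\max_{\mathcal S}|\operatorname{tr}J_s|,\qquad \max_{\mathcal S}\|J_s\|\le\frac{3k^2}T\max_{\mathcal S}\|M_s\|.$$
Apply Lemma 4 at each grid point. For an absolute constant $C_1$, except with probability $4k^2e^{-r}$,
$$\|m\|^2\le V:=C_1\sum_{s\in\mathcal S}\Big(T^2k^2d^5r^{-3}\|G_s\|^2+k^4r\|M_s\|^2\Big).\tag{9}$$

We pass to Hilbert-valued polynomials by Gaussian projection, as in [8]. Such an $h$ takes values in a finite-dimensional space. Let $\xi$ be a standard Gaussian vector in that space, and suppose that $\|m\|^2>10V$ at some $w$. For the real polynomial $\langle\xi,h\rangle$, the left side of (9) is at least $\|m\|^2$ with probability at least $0.3$. Its right side has mean $V$, so it is at most $10V$ with probability at least $0.9$. Thus (9) fails for $\langle\xi,h\rangle$ at this $w$ with probability at least $1/5$. By Fubini's theorem,
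$$\Pr_w(\|m\|^2>10V)\le20k^2e^{-r}.$$

Finally, apply this to $h^{\le k}$ and use Lemma 3 at each grid point. When $\|h\|\le1$, the slice moments and $m$ have norm at most $1$, so truncation changes their squared norms by $O(2^{-k})$. This yields the main estimate.

**Theorem 5.** *Let $a_1=10C_1T^2k^2d^5r^{-3}$ and $a_2=10C_1k^4r$. Let $h$ be a measurable Hilbert-valued function with $\|h(x)\|\le1$. Except with probability $32k^2e^{-r}$ over $w$,*
$$\|m\|^2\le\sum_{s\in\mathcal S}\big(a_1\|G_s\|^2+a_2\|M_s\|^2\big)+O\big(k^2(1+a_1+a_2)2^{-k}\big).$$

### 4.3 Step 3

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $B\ge1$, let $k\ge C\ln(2B/\gamma)$ be an integer, and suppose that $\ln(2p)\le Q/k^{44}$. Then there are $d\le Q$ and tasks $(\mathcal D_w)_{w\in S^d}$ on $S^d$ such that:*

1. *The linear kernel is $(\epsilon,\gamma)$-kernel good for every $\mathcal D_w$.*
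2. *For any kernels $K_1,\dots,K_p$, with probability at least $1-1/k$ over $w$, every $\mu\ge0$ with $\|\mu\|_1\le B$ has $\mathcal R(\mu)\ge1-1/k$ on $\mathcal D_w$.*

*Proof.* Taking $C$ large makes $k$ exceed any given absolute constant. Let $r=\lfloor Q/k^{42}\rfloor$, so that $r\ge k+\ln p$. We construct tasks and a weight $\omega\in[0,1]$ with $\mathbb E\omega=1-O(k^{-2})$. They will have the property that every kernel $H(x,x')=\langle h(x),h(x')\rangle$ satisfies
$$\mathbb E[\omega\,yy'H(x,x')]\le O(d\,2^{-k})\tag{10}$$
except with probability $32k^2e^{-r}$ over $w$.

This suffices. By the union bound, (10) holds for all $K_i$ except with probability $32k^2e^{-k}\le1/k$. Since $d\le Q\le\gamma^{-2}$, inequality (5) then gives
$$\mathcal R(\mu)\ge1-O(k^{-2})-O(B\gamma^{-2}2^{-k})\ge1-1/k .$$

*Case 1: $Q=\gamma^{-4/3}$.* Take $d=k^{11}r\le\gamma^{-4/3}k^{-31}$ and $T=2k^2\gamma$. Then $T^2d\le1$. To sample from $\mathcal D_w$, draw $s$ uniformly from $\mathcal S$, and output $x=sw+cv$ and $y=\operatorname{sign}(s)$. Since $y\langle w,x\rangle\ge\gamma$, the linear kernel is $(0,\gamma)$-kernel good.

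For two independent examples, put $\rho=\langle v,v'\rangle$ and
$$\Psi=16k^4\,\mathbf 1\{s=s'\}\,(a_1\rho+a_2\rho^2).$$
Both examples lie on a given slice $s$ with probability $1/(16k^4)$. On that event $yy'=1$, and the conditional means of $\rho H$ and $\rho^2H$ are $\|G_s\|^2$ and $\|M_s\|^2$. Therefore
$$\mathbb E[(1-\Psi)yy'H]=\|m\|^2-\sum_{s\in\mathcal S}\big(a_1\|G_s\|^2+a_2\|M_s\|^2\big).\tag{11}$$

Our parameters give $a_1=O(k^{39}\gamma^2d^2)$ and $a_2=O(d/k^7)$. On the event $\mathcal E=\{|\rho|\le\sqrt{2k/d}\}$,
$$|\Psi|\le\theta:=16k^4\left(a_1\sqrt{\frac{2k}d}+a_2\frac{2k}d\right)=O\big(k^{43.5}\gamma^2d^{3/2}+k^{-2}\big)=O(k^{-2}).$$
The product $\gamma^2d^{3/2}$ is the source of the exponent $4/3$. We may assume $\theta\le1$. Then $|\Psi|\le16k^4(a_1+a_2)\le d$ everywhere.

The spherical cap bound $\Pr(|\rho|>t)\le2e^{-dt^2/2}$ gives $\Pr(\mathcal E^c)\le2e^{-k}$. Set
$$\omega=\frac{(1-\Psi)\mathbf 1_{\mathcal E}}{1+\theta}\in[0,1].$$
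Then $\mathbb E\omega=1-O(k^{-2})$. Outside the exceptional set of Theorem 5, the quantity (11) is at most $O(d2^{-k})$. Restricting the expectation to $\mathcal E$ changes it by at most $2(1+d)e^{-k}$. This proves (10).

*Case 2: $Q=\epsilon^2/\gamma^2$.* We place most of the mass at the margin and spread a little label noise over a wider band. This construction is adapted from Daniely, Linial and Shalev-Shwartz [5].

Take $d=22r$ and $T=d^{-1/2}$. Then $\gamma/T\le5\epsilon k^{-21}$, and every $s\in\mathcal S$ has $|s|\ge\gamma$. Let $\pi_2=k^{-2}$, $\pi_3=\epsilon\gamma/(2T)$ and $\pi_1=1-\pi_2-\pi_3$. An example $(sw+cv,y)$ has type $j$ with probability $\pi_j$, where the types are:

1. $s$ uniform on $\{\pm\gamma\}$ and $y=\operatorname{sign}(s)$;
2. $s$ uniform on $\mathcal S$ and $y=\operatorname{sign}(s)$;
3. $s$ uniform on $\mathcal S$ and $y=-\operatorname{sign}(s)$.

The hinge loss of $w$ is at most $\pi_3(1+T/\gamma)\le\epsilon$.

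Let $\omega=1$ if both examples have type 1, or if one has type 2, the other has type 3, and $s=s'$. Otherwise let $\omega=0$. Then $\mathbb E\omega\ge\pi_1^2=1-O(k^{-2})$, and
$$\mathbb E[\omega\,yy'H]=\pi_1^2\left\|\frac{f_\gamma-f_{-\gamma}}2\right\|^2-\frac{\epsilon\gamma}{16k^6T}\sum_{s\in\mathcal S}\|f_s\|^2 .$$
If $h$ is a polynomial of degree at most $k$, then (8) bounds the first term by $4k^4(\gamma/T)^2\max_{\mathcal S}\|f_s\|^2$. Since $\gamma/T\le\epsilon/(64k^{10})$, the whole expression is then nonpositive. For general $h$, apply Lemma 3 on $\mathcal S\cup\{\pm\gamma\}$. The expression is at most $O(2^{-k})$ except with probability $3(4k^2+2)e^{-r}$. This proves (10). ∎

By Fubini's theorem, any random list of $p$ kernels succeeds with probability at most $1/k$ on some fixed $\mathcal D_w$. Taking $k$ also larger than $2/(1-\beta)$ gives the lower bound in (1).

## 5 Signed Kernel Combinations

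TS-MKL imposes $\mu\ge0$ so that $K_\mu$ is positive semidefinite. For separable tasks, the exponential cost comes from this way of enforcing the condition.

Suppose $K$ is $(0,\gamma)$-kernel good with witness $w$. Take $N$ features $h_i=\psi\circ g_i$ as in Section 3, and the $2N^2$ base kernels
$$K_{ij}^\pm(x,x')=\tfrac14(h_i\pm h_j)(x)\,(h_i\pm h_j)(x').$$
Let $t_i=2g_i[w]/(\gamma N)$ and $F=\sum_it_ih_i$. Then
$$F(x)F(x')=\sum_{i,j}t_it_j\,(K_{ij}^+-K_{ij}^-)(x,x')$$
is a positive semidefinite combination. Its weight vector satisfies $\mathbb E\|\mu\|_1=2\,\mathbb E\|t\|_1^2\le8/\gamma^2$.

Let $\bar F(x)$ be the mean of $F(x)$ over the features. Gaussian integration by parts gives, for almost every example,
$$y\bar F(x)=\frac2\gamma\,y\langle w,\Phi(x)\rangle\Pr(|g(x)|<1)\ge1 .$$
Also $\mathbb EF(x)^2\le4/\gamma^2$ and $\operatorname{Var}F(x)\le4/(\gamma^2N)$. By Cauchy–Schwarz,
$$\mathbb E\,\mathcal R(\mu)\le\mathbb E\,|F(x)F(x')-\bar F(x)\bar F(x')|\le\frac8{\gamma^2\sqrt N}.$$
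Take $N=\lceil(32/(\beta\gamma^2))^2\rceil$ and apply Markov's inequality to the risk and to the weight.

**Theorem 7.** *Let $0<\beta\le1$. For every kernel $K$ there is a random list of $O(\beta^{-4}\gamma^{-8})$ base kernels with the following property. For each task on which $K$ is $(0,\gamma)$-kernel good, with probability at least $1/2$, some signed $\mu$ has $K_\mu$ positive semidefinite, $\|\mu\|_1\le32/\gamma^2$ and $\mathcal R(\mu)\le\beta$.*

For fixed $\beta<1$ and the same weight budget, Theorem 6 shows that nonnegative weights need $\exp(\tilde\Omega(\gamma^{-4/3}))$ base kernels.

## 6 Discussion on the Scope of the Bounds

The promise discussed in [9] is that an unknown convex combination $\sum_j\lambda_jK^{(j)}$ of $q$ given kernels is good. Theorem 1 covers this too. Choose integers $n_j\ge q\lambda_j$ with sum $2q$. The kernel $\frac1{2q}\sum_jn_jK^{(j)}$ dominates half of the unknown combination, so it is $(\epsilon,\gamma/\sqrt2)$-kernel good. There are at most $8^q$ such integer vectors. Pooling their lists gives $\ln p=O(Q/\beta^2+q)$.

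Balcan and Blum [3] observed that a good kernel can be a poor similarity function when all points are weighted equally. Srebro [14] gave tight conversions that use a task-dependent weight on points. Combination goodness has no such weight, which is the obstacle identified in [9]. Bound (1) measures the cost of doing without it. The lower bounds of [5] for a fixed feature space inspired our Case 2, but they rely on noise. They say nothing about separable tasks, where the linear kernel already has zero loss.

Polyhedral approximations of the semidefinite cone are known to be exponentially large [2, 7]. That obstruction alone does not account for Theorem 6, because nonlinear base kernels evade it when weights are unbounded.

To see this, let $H(x,x')$ be the measure of the intersection of the open caps of Euclidean radius $\gamma$ around $x,x'\in S^d$. Its reproducing kernel Hilbert space contains the linear functions. Hence, for large $t$, the $2(d+1)^2$ functions $tH\pm\frac12(x_ix_j'+x_jx_i')$ are positive semidefinite. For every $w$, some nonnegative combination of them equals $\gamma^{-2}\langle w,x\rangle\langle w,x'\rangle+t'H$ with $t'\ge0$. If $w$ separates the task with margin $\gamma$, then $H\ge0$ vanishes on oppositely labeled pairs, so this combination has zero risk. Some restriction on $B$ is therefore necessary in Theorem 6.

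Three points remain open. We have not optimized the logarithmic factor in (1), and we do not know whether one is needed. The two bounds agree up to a factor $\gamma^{-o(1)}$ when $B\le\exp(\gamma^{-o(1)})$, but we have not determined the trade-off for larger $B$. Finally, our lower bound concerns base kernels chosen before any data are seen, and base kernels built from unlabeled examples might do better.
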